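# Exact Conditions for the Existence of Convergent Algorithms for Split Problems with Mappings of Type (P)

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $A$ be a bounded linear operator from an arbitrary Banach space $E_1$ into a separable, uniformly convex and uniformly smooth Banach space. We consider the problem of finding $x$ such that $Ax$ is a fixed point of a mapping of type (P) that is known only through evaluations, and we prove a dichotomy. If $E_1/\ker A$ is separable and $A^{**}(E_1^{**})=A(E_1)$, an inertial shrinking algorithm converges strongly on every consistent instance. Otherwise no deterministic algorithm solves all consistent instances, even with countably many nested weak limits, and even for metric projections onto compact convex sets. In particular, the second alternative holds for every injective operator on $L_1[0,1]$, $C[0,1]$ or $c_0$. When $E_1$ is separable, smooth and locally uniformly convex, we show that the split common fixed point problem for a Bregman weak relatively nonexpansive mapping and a mapping of type (P) admits a convergent deterministic algorithm exactly when $E_1$ is reflexive. As an application, consistent countable linear systems in a separable Banach space $E$ can be solved with one limit, with two but not one, or with no countable number of limits, according as $\dim E^{**}/E$ is zero, positive and finite, or infinite.

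**Keywords** Split common fixed point problem · Mapping of type (P) · Shrinking projection algorithm · Reflexivity · Tower of algorithms

**Mathematics Subject Classification** 47J25 · 65J15 · 46B10 · 03E15

## 1 Introduction

For a self-mapping $T$ of a set, write $F(T)=\{x:Tx=x\}$. Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, the Split Feasibility Problem (SFP) of Censor and Elfving [6] is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Censor and Segal [7] replaced the two sets by fixed point sets. This gives the Split Common Fixed Point Problem (SCFPP):

$$\text{find } x\in F(T) \text{ with } Ax\in F(U). \tag{1.2}$$

Much work has gone into solving these problems outside Hilbert spaces. Schöpfer et al. [22] treated (1.1) in $p$-uniformly convex and uniformly smooth spaces. The shrinking projection method of Takahashi et al. [26] was studied for mappings of type (P) by Aoyama and Kohsaka [1], and for (1.2) by Takahashi [25]. In 2021, Taiwo et al. [24] proved strong convergence of an inertial version in $p$-uniformly convex and uniformly smooth spaces, with $T$ Bregman weak relatively nonexpansive and $U$ of type (P). See Nakajo [18] for more recent work.

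In all of these results $E_1$ is reflexive. The imaging problems that motivate them, however, are often posed in $\ell_1$, $L_1$ or $BV$. This raises a question which no analysis of a particular iteration can settle: *for which spaces and operators does a convergent algorithm exist at all?*

We answer it for deterministic algorithms and the classes of mappings in [24], with $E_2$ separable, uniformly convex and uniformly smooth. Consider first the case $T=I$:

$$\text{find } x\in E_1 \text{ with } Ax\in F(U). \tag{1.3}$$

Here $E_1$ may be any Banach space. Theorem 3.8 shows that a strongly convergent algorithm exists if and only if

$$E_1/\ker A \text{ is separable}\quad\text{and}\quad A^{**}(E_1^{**})=A(E_1). \tag{1.4}$$

There is no intermediate case. If (1.4) fails, weak convergence is also impossible, and so is every scheme with nested limits, such as an inner iteration followed by a vanishing regularization parameter. For the full problem (1.2) in a separable, smooth and locally uniformly convex space, the exact condition is reflexivity, whatever $A$ may be (Theorem 3.10).

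The closest earlier work is as follows. Weak* compactness and continuity assumptions are standard sufficient conditions in variational regularization [23], and the sufficiency of (1.4) adapts the argument of [26] to that setting. Our main contribution is necessity. The range condition in (1.4) is familiar from the theory of semi-embeddings [5, 21]. For injective linear equations, regularizability and the Borel class of the inverse are known to be tied to quasi-reflexivity [20, 21, 27]. But an injective operator on a separable space always has a Borel inverse, whereas for (1.3) we rule out a Borel choice of solutions for a single fixed operator.

Towers of algorithms come from Hansen [14] and Ben-Artzi et al. [4], and resisting oracles from Nemirovsky and Yudin [19]. Coding by trees is a classical technique [16]. Kaufman [15] used nonreflexivity to obtain non-Borel sets of norm-attaining functionals.

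Section 2 collects definitions and tools. Section 3 contains the algorithm and the characterizations. Section 4 applies the method to linear systems, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, $E_2$ is separable, uniformly convex and uniformly smooth, $B$ is the closed unit ball of $E_1$, and $p\in(1,\infty)$ is fixed. Since $E_2$ is reflexive, Goldstine's theorem shows that $A^{**}$ maps the unit ball of $E_1^{**}$ onto $\overline{A(B)}$. Hence

$$A^{**}(E_1^{**})=A(E_1)\iff \overline{A(B)}\subset A(E_1). \tag{2.1}$$

On a smooth space, $J_p$ denotes the derivative of $\|\cdot\|^p/p$. On $E_2$ it is norm-to-norm continuous. For a nonempty closed convex set $Q\subset E_2$, the metric projection $a=P_Qw$ is the unique point of $Q$ with

$$\langle J_p(w-a),z-a\rangle\le0\quad\text{for all } z\in Q. \tag{2.2}$$

Families of nonempty compact sets carry the Hausdorff metric. For fixed $w$, the point $P_Qw$ depends continuously on the compact convex set $Q$, by compactness and the uniqueness of nearest points.

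The Bregman distance on a smooth space is

$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle J_py,x-y\rangle .$$

It satisfies

$$\Delta_p(z,x)=\Delta_p(z,v)+\Delta_p(v,x)+\langle J_pv-J_px,z-v\rangle. \tag{2.3}$$

**Definition 2.1** ([2, 24]) A mapping $U:E_2\to E_2$ is of *type (P)* if

$$\langle J_p(x-Ux)-J_p(y-Uy),Ux-Uy\rangle\ge0\quad\text{for all }x,y. \tag{2.4}$$

A self-mapping $T$ of a smooth space is *Bregman weak relatively nonexpansive* if $F(T)\neq\emptyset$ and the following hold:

1. $\Delta_p(z,Tx)\le\Delta_p(z,x)$ for all $x$ and all $z\in F(T)$;
2. $x_n\to x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

By (2.2), metric projections are of type (P). A space is *locally uniformly convex* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$. Every separable Banach space has an equivalent norm that is smooth and locally uniformly convex [10].

**Lemma 2.2** *In a smooth, locally uniformly convex space, each of $\Delta_p(x,y_n)\to0$ and $\Delta_p(y_n,x)\to0$ implies $y_n\to x$.*

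*Proof* By the gradient inequality at the midpoint, both quantities are at least

$$\tfrac1p\big(\|x\|^p+\|y_n\|^p-2\|\tfrac12(x+y_n)\|^p\big).$$

If this tends to zero, the triangle inequality and the strict convexity of $t^p$ give $\|y_n\|\to\|x\|$. It follows that $\|x+y_n\|\to2\|x\|$. ∎

We use three classical theorems.

- **Helly** [17]. Given $x^{**}\in E^{**}$ and finitely many elements of $E^*$, some $x\in E$ with $\|x\|\le2\|x^{**}\|$ agrees with $x^{**}$ on them.
- **Bartle–Graves** [3]. A bounded linear surjection between Banach spaces has a continuous right inverse.
- **Ekeland** [12]. Let $\varphi$ be continuous and bounded below on a nonempty closed subset $H$ of a Banach space, and let $\varepsilon>0$. Then some $v\in H$ satisfies $\varphi(z)\ge\varphi(v)-\varepsilon\|z-v\|$ for all $z\in H$.

We now specify what an algorithm is. An *instance* is a function from questions to answers. For (1.2) and (1.3), a question asks for the exact value of $T$ or $U$ at a point. The spaces, the operator $A$ and any constraint set $C$ are known completely. An instance is *consistent* if it has a solution.

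**Definition 2.3** Fix a class $\Omega$ of instances. A *finite algorithm* assigns to each finite list of answers either a next question or an output in $E_1$, and it reaches an output on every instance in $\Omega$. No computability, continuity or measurability is required.

The resulting maps $\Omega\to E_1$ are the *towers of height* $0$. For a countable ordinal $\xi>0$, a *tower of height* $\xi$ is a pointwise weak limit of a sequence of towers of smaller heights. A tower *solves* a problem if its value at each instance is a solution.

Thus a weakly convergent iteration that makes finitely many evaluations per step is a tower of height one. By induction, every tower is built from countably many finite algorithms.

**Lemma 2.4** *Let $\omega_\theta\in\Omega$, where $\theta$ ranges over a metric space. Suppose that the output at $\omega_\theta$ of each finite algorithm in a tower $\Lambda$ is a countably valued Borel function of $\theta$. Then $\theta\mapsto\Lambda(\omega_\theta)$ is a Borel map into a separable closed subspace of $E_1$. The hypothesis holds, in particular, if the answer to each fixed question is a countably valued Borel function of $\theta$.*

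*Proof* Let $E_0$ be the closed span of all these outputs. It is separable and weakly closed. By induction on the height, $\Lambda(\omega_\theta)\in E_0$ and $\langle f,\Lambda(\omega_\theta)\rangle$ is Borel in $\theta$ for every $f\in E_1^*$. The norm of $E_0$ is a supremum of countably many functionals, so the map is Borel.

For the last assertion, induction on the number of questions shows that only countably many finite lists of answers occur, each on a Borel set. ∎

Let $\mathcal N$ be the set of finite sequences of nonnegative integers. For $s\in\mathcal N$, let $|s|$ be its length and $sm$ its extension by $m$. A *tree* is a subset of $\mathcal N$ that contains the empty sequence and is closed under initial segments. The trees form a compact subset $\mathrm{Tr}$ of $\{0,1\}^{\mathcal N}$. The set $\mathrm{IF}$ of trees with an infinite branch is not Borel [16, Theorem 27.1].

**Lemma 2.5** *Let $E_0$ be a separable Banach space, and let $\mathcal B\subset \mathrm{Tr}\times E_0$ be a Borel set contained in $\mathrm{IF}\times E_0$. No Borel map $\Psi:\mathrm{IF}\to E_0$ has its graph in $\mathcal B$.*

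*Proof* Such a map extends to a Borel map on $\mathrm{Tr}$ [16, Theorem 12.2]. Then $\mathrm{IF}=\{S:(S,\Psi(S))\in\mathcal B\}$ would be Borel. ∎

## 3 Main Results

We begin with the algorithm and then show that its hypotheses cannot be avoided.

**Definition 3.1** Let $Y$ be a subspace of $E^*$ that separates the points of $E$. Write $z_n\xrightarrow{Y}z$ if $\{z_n\}$ is bounded and $\langle f,z_n-z\rangle\to0$ for all $f\in Y$. A set is *boundedly $Y$-compact* if each bounded sequence in it has a subsequence that $Y$-converges to one of its points.

A *$Y$-regularizer* is a strictly convex function $R:E\to[0,\infty)$ with bounded sublevel sets such that, whenever $z_n\xrightarrow{Y}z$,

$$R(z)\le\liminf_nR(z_n),\qquad\text{and}\qquad R(z_n)\to R(z)\ \Longrightarrow\ z_n\to z .$$

**Lemma 3.2**

1. *If $E$ is separable and its norm is lower semicontinuous along $Y$-convergent sequences, there is a continuous $Y$-regularizer with $R(0)=0$ and $R\ge\|\cdot\|$.*
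2. *Let $R$ be a $Y$-regularizer. Let $C_1\supset C_2\supset\cdots$ be convex and boundedly $Y$-compact, with $C_\infty=\bigcap_nC_n\ne\emptyset$. Then $R$ has a unique minimizer $z_n$ on $C_n$ for each $n\le\infty$, and $z_n\to z_\infty$.*

*Proof* (1) We use a standard renorming device (cf. [8]). Take increasing finite-dimensional subspaces $V_k$ with dense union, and a point-separating sequence $f_k\in Y$ with $\|f_k\|\le1$. Put

$$R(x)=\|x\|+\sum_{k\ge1}2^{-k}\big(\operatorname{dist}(x,V_k)+\langle f_k,x\rangle^2\big).$$

This function is continuous and strictly convex. Each term is lower semicontinuous along $Y$-convergent sequences; for the distances, use the compactness of closed balls in $V_k$. By Fatou's lemma, the same holds for any sum of these terms.

If $z_n\xrightarrow{Y}z$ and $R(z_n)\to R(z)$, each term must therefore converge. So $\lim_n\operatorname{dist}(z_n,V_k)=\operatorname{dist}(z,V_k)$, which tends to zero as $k\to\infty$. Hence $\{z_n\}$ is relatively norm compact, and $z_n\to z$.

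(2) The minimizers exist by compactness and lower semicontinuity, and they are unique by strict convexity. Since $R(z_n)\le R(z_\infty)$, every subsequence has a further subsequence that $Y$-converges to some $z\in C_\infty$. Along it,

$$R(z_\infty)\le R(z)\le\liminf R(z_n)\le\limsup R(z_n)\le R(z_\infty).$$

Thus $z=z_\infty$ and the convergence is strong. ∎

**Algorithm 3.3** Choose $x_0,x_1\in E_1$ and a bounded real sequence $\{\theta_n\}$. Put $C_1=C$, and for $n\ge1$ compute

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
C_{n+1}=\{z\in C_n:\ \langle J_p(Aw_n-UAw_n),UAw_n-Az\rangle\ge0,\ \ \Delta_p(z,Tw_n)\le\Delta_p(z,w_n)\},\\
x_{n+1}=\operatorname{argmin}_{z\in C_{n+1}}R(z).
\end{cases}$$

When $T=I$, the second inequality is omitted.

**Theorem 3.4** *Let $A^*(E_2^*)\subset Y\subset E_1^*$, let $C$ be convex and boundedly $Y$-compact, and let $R$ be a $Y$-regularizer. Let $U$ be of type (P). Assume one of the following:*

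1. *$T=I$;*
2. *$Y=E_1^*$, the space $E_1$ is smooth and locally uniformly convex, and $T$ is Bregman weak relatively nonexpansive.*

*If $\Gamma=\{x\in C\cap F(T):Ax\in F(U)\}$ is nonempty, then $\{x_n\}$ converges strongly to the minimizer of $R$ on $\Gamma$.*

*Proof* The inequalities defining $C_{n+1}$ are affine in $z$, with linear parts in $Y$. By Definition 2.1 they hold on $\Gamma$. Lemma 3.2 therefore gives $x_n\to u$, where $u$ minimizes $R$ on $\bigcap_nC_n\supset\Gamma$. Hence $w_n\to u$, and it remains to show that $u\in\Gamma$.

Put $r_n=Aw_n-UAw_n$. Since $u\in C_{n+1}$,

$$\|r_n\|^p\le\langle J_pr_n,Aw_n-Au\rangle\le\|r_n\|^{p-1}\|Aw_n-Au\|,$$

so $r_n\to0$. Applying (2.4) to $Au$ and $Aw_n$ and passing to the limit gives $\|Au-UAu\|^p\le0$.

In case (2) we also have $\Delta_p(u,Tw_n)\le\Delta_p(u,w_n)\to0$. Lemma 2.2 gives $Tw_n\to u$, and therefore $Tu=u$. ∎

In the next two lemmas, $D\subset E_1$ is closed, bounded and convex, with $0\in D$. Call $L\subset E_2$ *thin* if there is no finite-dimensional subspace $V$ with $A(D)\subset V+\operatorname{span}L$. The first lemma shows that one missing limit point suffices to encode all trees.

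**Lemma 3.5** *Let $y\in\overline{A(D)}\setminus A(E_1)$. There are nonempty, thin, compact convex sets $L_S\subset A(D)+[0,1]y$, indexed by $S\in\mathrm{Tr}$, such that:*

1. *the set $\{(S,z):z\in L_S\}$ is compact, and $S\mapsto L_S$ is Borel;*
2. *$L_S$ meets $A(D)$ if $S\in\mathrm{IF}$, and $L_S\cap A(E_1)=\emptyset$ otherwise.*

*Proof* For every finite-dimensional subspace $V$, there are points $z\in D$ for which $Az-y$ is arbitrarily small and lies outside $V$. Otherwise $y$ would belong to the closed, finite-dimensional space $A(E_1)\cap(V+\mathbb Ry)$.

We may therefore choose $z_n\in D$ inductively so that the vectors $u_n=Az_n-y$ are linearly independent and

$$\|u_{N+1}\|\le\frac{\rho_N}{N},\qquad\text{where }\ \rho_N=\min\Big\{\Big\|\sum_{n\le N}c_nu_n\Big\|:\max_{n\le N}|c_n|=1\Big\}>0 .$$

The $\rho_N$ are nonincreasing, so $u_n\to0$. If $c\in\ell_1$ and $\sum_nc_nu_n=0$, then $\rho_N\max_{n\le N}|c_n|\le\|c\|_1\rho_N/N$ for every $N$, so $c=0$ (compare [13]). Consequently, the odd-indexed $u_n$ are linearly independent modulo

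$$Z_0=\Big\{\sum_nc_nu_{2n}:c\in\ell_1\Big\}.$$

They lie in $A(D)-y$, so every subset of $\mathbb Ry+Z_0$ is thin.

Relabel the even-indexed $z_n$ as $x_s$, where $s\in\mathcal N\setminus\{\emptyset\}$. Define

$$M=\Big\{\mu\in[0,1]^{\mathcal N}:\ \mu_\emptyset=1,\ \ \sum_m\mu_{sm}\le\mu_s\text{ for all }s\Big\},\qquad M_S=\{\mu\in M:\mu_s=0\text{ for }s\notin S\}.$$

Each $M_S$ is nonempty and convex, and $\{(S,\mu):\mu\in M_S\}$ is compact. The sum of $\mu$ over each level is at most one, so

$$\sigma(\mu):=\sum_{s\ne\emptyset}2^{-|s|}\mu_s\le1 .$$

Put $L_S=\Phi(M_S)$, where

$$\Phi(\mu)=y+\sum_{s\neq\emptyset}2^{-|s|}\mu_s(Ax_s-y)=A\Big(\sum_{s\ne\emptyset}2^{-|s|}\mu_sx_s\Big)+(1-\sigma(\mu))y. \tag{3.1}$$

The first series converges uniformly on $M$ because $u_n\to0$. So $\Phi$ is continuous and affine. The two expressions in (3.1) show that $L_S$ is thin and lies in $A(D)+[0,1]y$.

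The set in (1) is compact. Hence $\{S:L_S\cap F\ne\emptyset\}$ is closed for each closed $F\subset E_2$, which makes $S\mapsto L_S$ Borel.

If $S$ has an infinite branch, its indicator function $\mu$ satisfies $\sigma(\mu)=1$, and so $\Phi(\mu)\in A(D)$. Conversely, $\Phi(\mu)\in A(E_1)$ forces $\sigma(\mu)=1$. Then every level has sum one, so $\sum_m\mu_{sm}=\mu_s$ for all $s$. Each node of positive weight thus has a successor of positive weight, which yields an infinite branch in $S$. ∎

Lemma 3.5 alone does not defeat arbitrary algorithms, because one exact value of $P_{L_S}$ could encode the whole tree. The next lemma removes this difficulty. We perturb the set during the computation so that only countably many answers can occur, without creating additional solutions.

**Lemma 3.6** *Let $y\in\overline{A(E_1)}\setminus A(E_1)$. Let $\mathcal L$ be the family of thin compact convex subsets of $A(D)+[0,1]y$ that meet $A(D)$. Suppose that a tower $\Lambda$ satisfies $A\Lambda(P_Q)\in Q$ for every compact convex $Q$ meeting $A(2D)$. Then there is a Borel map $\Psi$ from $\mathcal L$ into a separable closed subspace of $E_1$ such that $A\Psi(L)\in L$ for all $L\in\mathcal L$.*

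*Proof* Let $Z=\overline{A(E_1)}$, choose $r$ with $D\subset rB$, and put

$$W=\{Ax+\eta y:\ \|x\|\le2r+1,\ 0<\eta\le1\}\subset Z .$$

Choose a countable dense set $W_0\subset W$, and a countable set $D_0\subset D$ with $A(D_0)$ dense in $A(D)$. Fix a point $b_0\in W_0$ and an enumeration of $D_0\times W_0$.

Let the finite algorithms in $\Lambda$ take turns according to a fixed schedule in which each appears infinitely often. At stage $n$, the scheduled algorithm asks its next question $w_n$. If it has stopped, put $w_n=0$. Thus $w_n$ is determined by the earlier answers $a_1,\dots,a_{n-1}$.

*Step 1: the construction.* Fix $L\in\mathcal L$, and put $t_0=0$ and $K_0=\{b_0\}$. At stage $n$ we choose $(v_n,b_n)\in D_0\times W_0$ and define

$$t_n=t_{n-1}+2^{-n}v_n,\qquad K_n=\operatorname{co}(K_{n-1}\cup\{b_n\}),\qquad a_n=P_{K_n}w_n,$$

$$O_n=\begin{cases}Z,&\text{if }P_Zw_n\in K_{n-1},\\ \{z\in Z:\langle J_p(w_n-a_n),z-a_n\rangle<0\},&\text{otherwise.}\end{cases}$$

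Note that $t_n\in D$. We take the first pair in the enumeration for which

$$L+At_n\subset\bigcap_{i\le n}O_i,\qquad b_n\in\bigcap_{i<n}O_i,\qquad \operatorname{dist}(b_n,L+At_n)<\frac1n. \tag{3.2}$$

An empty intersection is understood to be $Z$.

*Step 2: such a pair exists.* With the earlier choices fixed, (3.2) is an open condition on $(L,Av_n,b_n)\in\mathcal L\times Z\times Z$. This follows from the compactness of $L$ and the continuity of $a_n$ as a function of $b_n$. It therefore suffices to find a suitable pair $(v,b)\in D\times\overline W$.

Write $O=\bigcap_{i<n}O_i$, $L'=L+At_{n-1}$ and $z=P_Zw_n$. By induction, $L'\subset O$. If $z\in K_{n-1}$, take $v=0$ and any $b\in L'$.

Suppose that $z\notin K_{n-1}$. Since $L$ is thin, some $v\in D$ satisfies

$$Av\notin\operatorname{span}(L'\cup K_{n-1}\cup\{z\}).$$

After multiplying $v$ by a small positive number, we also have $L'':=L'+2^{-n}Av\subset O$.

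The point $z$ does not belong to $N_0=\operatorname{co}(K_{n-1}\cup L'')$. Indeed, by the choice of $v$, a representation of $z$ would give zero weight to $L''$. Therefore $c_0=P_{N_0}w_n$ differs from $P_Zw_n$. By (2.2), the functional $J_p(w_n-c_0)$ does not vanish on $Z$. Choose $e\in B$ with $\langle J_p(w_n-c_0),Ae\rangle>0$.

For $\delta>0$ put

$$N_\delta=\operatorname{co}\big(K_{n-1}\cup(L''+\delta Ae)\big),\qquad c_\delta=P_{N_\delta}w_n,\qquad g_\delta=J_p(w_n-c_\delta).$$

By continuity, we can fix $\delta\in(0,1)$ so small that

$$\langle g_\delta,Ae\rangle>0,\qquad L''+\delta Ae\subset O,\qquad \delta\|Ae\|<1/n .$$

Choose $b\in L''+\delta Ae\subset\overline W$ with $c_\delta\in\operatorname{co}(K_{n-1}\cup\{b\})$. This polytope lies in $N_\delta$, so the projection of $w_n$ onto it is $c_\delta$. For $l\in L''$, (2.2) gives

$$\langle g_\delta,l-c_\delta\rangle\le-\delta\langle g_\delta,Ae\rangle<0 .$$

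Thus $(v,b)$ satisfies (3.2).

*Step 3: all answers come from one projection.* Let $t=\lim_nt_n\in D$. By (3.2), the set $(L+At)\cup\{b_n:n\ge0\}$ is compact. Its closed convex hull $Q=Q(L)$ is a compact subset of $Z$ that meets $A(2D)$.

We claim that $P_Qw_n=a_n$ for every $n$. If $P_Zw_n\in K_{n-1}$, both points equal $P_Zw_n$. Otherwise, consider the affine function $\langle J_p(w_n-a_n),\cdot-a_n\rangle$. It is nonpositive at $b_0,\dots,b_n$ by (2.2). It is nonpositive at all later $b_m$ and on $L+At$ by (3.2). Hence it is nonpositive on $Q$, and since $a_n\in Q$, the claim follows.

*Step 4: no additional solutions arise.* Each $q\in Q$ is the barycenter of a probability measure on $(L+At)\cup\{b_n:n\ge0\}$. So $q$ is a countable convex combination

$$q=\lambda l+\sum_n\lambda_nb_n,\qquad l\in L+At.$$

Write $l=Ax+\eta y$ and $b_n=Ax_n'+\eta_ny$, where $\eta\ge0$, $0<\eta_n\le1$ and $\|x_n'\|\le2r+1$. Then

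$$q=A\Big(\lambda x+\sum_n\lambda_nx'_n\Big)+\Big(\lambda\eta+\sum_n\lambda_n\eta_n\Big)y .$$

If $q\in A(E_1)$, the coefficient of $y$ vanishes, and so every $\lambda_n$ is zero. Thus $Q\cap A(E_1)\subset L+At$. It follows that

$$\Psi(L)=\Lambda(P_{Q(L)})-t$$

satisfies $A\Psi(L)\in L$.

*Step 5: measurability.* There are only countably many finite histories $(v_1,b_1,\dots,v_n,b_n)$. Each occurs on a Borel subset of $\mathcal L$, since at every stage we take the first pair that satisfies an open condition.

By Step 3, the simulated run of each finite algorithm is its true run on $P_{Q(L)}$. It therefore stops, and its output is determined by a finite history. Lemma 2.4 now applies to $L\mapsto\Lambda(P_{Q(L)})$. Finally, $t=\lim_nt_n$ is a Borel function of $L$ with values in the closed span of $D_0$. ∎

**Theorem 3.7** *Let $C\subset E_1$ be nonempty, closed and convex. Suppose that a tower finds a point of $A^{-1}(Q)$ from evaluations of $P_Q$, for every compact convex $Q$ that meets $A(C)$. Then:*

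1. *$\overline{A(C')}\subset A(E_1)$ for every bounded $C'\subset C$;*
2. *the image of $C$ in $E_1/\ker A$ is separable.*

*Proof* Since $P_{Q+a}w=a+P_Q(w-a)$, we may translate so that $0\in C$. It suffices to prove both assertions for the sets $D=\frac12(C\cap kB)$, $k=1,2,\dots$.

(1) Suppose that $y\in\overline{A(D)}\setminus A(E_1)$. For $S\in\mathrm{IF}$, the set $L_S$ of Lemma 3.5 belongs to $\mathcal L$. Lemma 3.6 gives a Borel map $S\mapsto\Psi(L_S)$ from $\mathrm{IF}$ into a separable Banach space. Its graph lies in the closed set $\{(S,x):Ax\in L_S\}$, which contains no pair with $S\notin\mathrm{IF}$. This contradicts Lemma 2.5.

(2) If $A(E_1)$ is closed, then $E_1/\ker A$ is isomorphic to a subspace of $E_2$ and is separable. The assertion is also clear if $A(D)$ spans a finite-dimensional space.

In the remaining case, choose $y\in\overline{A(E_1)}\setminus A(E_1)$. For every $x\in D$, the singleton $\{Ax\}$ belongs to $\mathcal L$, and $x-\Psi(\{Ax\})\in\ker A$. Since $\Psi$ has separable range, the assertion follows. ∎

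We can now state the dichotomy.

**Theorem 3.8** *Let $E_1$ be any Banach space, let $E_2$ be separable, uniformly convex and uniformly smooth, and let $A:E_1\to E_2$ be bounded and linear. The following are equivalent.*

- *(a) $E_1/\ker A$ is separable and $A^{**}(E_1^{**})=A(E_1)$.*
- *(b) Some iteration with one evaluation per step converges strongly to a solution of (1.3), for every $U$ of type (P) for which a solution exists.*
- *(c) Some tower of countable height solves (1.3) for all $U=P_Q$, where $Q$ is compact and convex and meets $A(B)$.*

*Proof* Clearly (b) implies (c). Theorem 3.7 with $C=B$, together with (2.1), shows that (c) implies (a).

Assume (a). Let $X=\overline{A^*(E_2^*)}\subset E_1^*$, and let $\kappa:E_1\to X^*$ be the evaluation map. Let $\hat A:X^*\to E_2$ be the adjoint of $A^*:E_2^*\to X$. Then $\hat A$ is injective and $A=\hat A\kappa$. By the Hahn–Banach theorem,

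$$\hat A(X^*)=A^{**}(E_1^{**})=A(E_1).$$

Hence $\kappa$ is onto, and $X^*$ is isomorphic to $E_1/\ker A$. In particular, $X^*$ and $X$ are separable.

Apply Lemma 3.2 and Theorem 3.4 in the space $X^*$, with $Y=X$, $C=X^*$, $T=I$ and the operator $\hat A$. The iterates converge strongly to some $\xi$ with $\hat A\xi\in F(U)$. Their images under a continuous right inverse of $\kappa$ converge strongly to a solution of (1.3). ∎

To pass from operators to spaces, we need one more observation.

**Lemma 3.9** *Let $E_1$ be separable, and let $D\subset E_1$ be closed, bounded and convex but not weakly compact. There is an injective compact operator $A_0:E_1\to\ell_2$ with $\overline{A_0(D)}\not\subset A_0(E_1)$.*

*Proof* The weak* closure of $D$ in $E_1^{**}$ contains a point $x^{**}\notin E_1$. Choose functionals $f_n\in E_1^*$ of norm at most one that separate the points of the separable space $E_1+\mathbb Rx^{**}$. Put $A_0x=(2^{-n}\langle f_n,x\rangle)_n$. Then $A_0^{**}x^{**}\in\overline{A_0(D)}\setminus A_0(E_1)$. ∎

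**Theorem 3.10** *Let $E_1$ be separable, smooth and locally uniformly convex, and fix any bounded linear $A:E_1\to E_2$. Consider all consistent instances of (1.2) with $T$ Bregman weak relatively nonexpansive and $U$ of type (P). If $E_1$ is reflexive, Algorithm 3.3 with a suitable $R$ converges strongly to a solution on all of them. If $E_1$ is not reflexive, no tower solves them all.*

*Proof* The first assertion follows from Lemma 3.2 and Theorem 3.4, with $Y=E_1^*$ and $C=E_1$.

Suppose that $E_1$ is not reflexive. Apply Lemmas 3.9 and 3.5 with $D=B$ to obtain an operator $A_0$ and sets $L_S\subset\ell_2$. The closed convex set $F_S=B\cap A_0^{-1}(L_S)$ is nonempty exactly when $S\in\mathrm{IF}$.

Enumerate as $(g_j,q_j)_{j\ge1}$ all pairs consisting of a vector from a countable dense subset of the unit ball of $\ell_2$ and a rational number. Put $H_0=B$ and

$$H_j=\{z\in B:\langle g_j,A_0z\rangle\le q_j\}.$$

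For each nonempty $H_j$ and each $x\in E_1$, we choose $\pi_j(x)\in H_j$ with

$$\Delta_p(z,\pi_j(x))\le\Delta_p(z,x)\quad\text{for all }z\in H_j. \tag{3.3}$$

If $x\in H_j$, take $\pi_j(x)=x$. Otherwise $\gamma=\inf_{H_j}\Delta_p(\cdot,x)$ is positive by Lemma 2.2. Ekeland's theorem and differentiation along segments give $v\in H_j$ with

$$\langle J_pv-J_px,z-v\rangle\ge-\tfrac\gamma2\|z-v\|\ge-\gamma\quad\text{for all }z\in H_j.$$

By (2.3), the point $\pi_j(x)=v$ satisfies (3.3).

For $S\in\mathrm{IF}$ and $x\in E_1$, let $d=\operatorname{dist}(A_0x,L_S)$. If $d=0$, put $j=0$. Otherwise, let $j$ be the least index with

$$\max_{l\in L_S}\langle g_j,l\rangle\le q_j\le\langle g_j,A_0x\rangle-d/2 .$$

Such an index exists by separation. Define $T_Sx=\pi_j(x)$. Then $F_S\subset H_j$, the mapping $T_S$ fixes $F_S$, and

$$\|x-T_Sx\|\ge\max\Big\{\|x\|-1,\ \frac{d}{2\|A_0\|}\Big\}.$$

Hence $T_S$ is Bregman weak relatively nonexpansive and $F(T_S)=F_S$.

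For fixed $x$, the map $S\mapsto T_Sx$ is countably valued and Borel. By Lemma 2.4, a tower solving the instances $(T_S,I)$ would give a Borel selection of $F_S$ on $\mathrm{IF}$. This contradicts Lemma 2.5. ∎

**Corollary 3.11**

1. *The conditions of Theorem 3.8 hold for every $A:E_1\to\ell_2$ if and only if $E_1$ is reflexive.*
2. *They hold for some $E_2$ and some injective $A$ if and only if $E_1$ is isomorphic to a separable dual space.*
3. *Let $E_1$ be separable, and let $C\subset E_1$ be nonempty, closed and convex. Consider the consistent instances of (1.1), with $Q$ given through $P_Q$. If every set $C\cap kB$ is weakly compact, then for every $A$ a strongly convergent iteration solves them. Otherwise, for some injective compact $A:E_1\to\ell_2$, no tower solves them.*

*Proof* (1) If $E_1$ is reflexive, then $A(B)$ is closed, and $E_1/\ker A$ has the separable dual $\overline{A^*(\ell_2)}$. So (a) holds.

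If $E_1$ is not reflexive, choose unit vectors $f_n\in E_1^*$ with nonreflexive closed span, and put $Ax=(2^{-n}\langle f_n,x\rangle)_n$. The dual of $E_1/\ker A$ contains this span, so the quotient is not reflexive. If the quotient is nonseparable, $A$ violates (a). If it is separable, apply Lemma 3.9 to its unit ball and compose with the quotient map.

(2) Necessity was shown in the proof of Theorem 3.8. Conversely, let $E_1=X^*$ be separable, and let $\{e_n\}$ be dense in the unit ball of $X$. The operator $Ax=(2^{-n}\langle x,e_n\rangle)_n$ is injective, and $A(B)$ is compact.

(3) The first assertion follows from Lemma 3.2 and Theorem 3.4 with $Y=E_1^*$. The second follows from Lemma 3.9 and Theorem 3.7. ∎

## 4 Application

### 4.1 Systems of Linear Equations

Let $E$ be a Banach space. Given $f_n\in E^*$ and $\beta_n\in\mathbb R$, consider the problem

$$\text{find }x\in E\text{ with }\langle f_n,x\rangle=\beta_n\quad\text{for all }n\ge1. \tag{4.1}$$

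After scaling the equations, this is an SFP in which $Q$ is a single point of $\ell_2$. The operator is now revealed row by row: a question is an index $n$, and its answer is $(f_n,\beta_n)$. In this model a third alternative appears. Part (4) below is close to the known results on inverses of high Borel class [20, 21], and the array in its proof is of the kind used by Davis and Johnson [9].

**Theorem 4.1** *Let $E$ be separable, and consider all consistent systems (4.1).*

1. *If $E$ is reflexive, a strongly convergent iteration solves them.*
2. *If $E$ is not reflexive, no tower of height one solves them.*
3. *If $\dim E^{**}/E<\infty$, a tower of height two solves them, with both limits in norm.*
4. *If $\dim E^{**}/E=\infty$, no tower solves them.*

*Proof* (1) Apply Lemma 3.2 to the solution sets of the first $n$ equations.

(2) Suppose that a sequence of finite algorithms $\alpha_n$ converges weakly to a solution on every consistent system. Choose $y\in E^{**}\setminus E$ and $\varphi\in E^*$ with $\langle y,\varphi\rangle=1$. On the closed space $G=E\oplus\mathbb Ry$, let $\pi$ be the continuous functional $\pi(x+ty)=t$.

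We construct increasing finite lists of equations $\mathcal E_k$ and points $z_0^k,z_1^k\in G$ that satisfy them. Writing $i=k\bmod2$, we require

$$\langle z_0^k,\varphi\rangle=0,\qquad \langle z_1^k,\varphi\rangle=1,\qquad \pi(z_i^k)=0,\qquad \pi(z_{1-i}^k)=2^{-k}.$$

Start with $\mathcal E_0$ empty, $z_0^0=0$ and $z_1^0=y$.

Since $z_1^k-z_0^k\notin E$, the elements of $E^*$ that annihilate this vector separate the points of $E$. By separability, countably many of them do so. Hence $\mathcal E_k$ extends to a system that both points satisfy and whose only solution in $E$ is $z_i^k$.

On this system, some $\alpha_{n_k}$ with $n_k\ge k$ has an output whose $\varphi$-value is within $1/3$ of $i$. Let $\mathcal E_{k+1}$ be an initial segment of the system that is longer than $\mathcal E_k$ and contains every equation read by $\alpha_{n_k}$.

By Helly's theorem there is $u\in y+E$, with $\|u\|\le3\|y\|$, that annihilates $\varphi$ and all functionals in $\mathcal E_{k+1}$. Put

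$$z_{1-i}^{k+1}=z_{1-i}^k-2^{-k}u,\qquad z_i^{k+1}=z_i^k+2^{-k-1}u .$$

This completes the induction.

The points $z_0^k$ converge in norm to a point of $\ker\pi=E$, which solves the system $\bigcup_k\mathcal E_k$. On this consistent system, the $\varphi$-values of the outputs of $\alpha_{n_k}$ are alternately below $1/3$ and above $2/3$. This is a contradiction.

(3) The dual space $E^{**}$ is separable. Let $R$ be given by Lemma 3.2 on $E^{**}$ with $Y=E^*$, and let $\{d_i\}_{i\ge0}$ be dense in $E^{**}$. Let $\Sigma$ be the solution set of (4.1) in $E^{**}$.

Let $u_{i,n}$ minimize $R(\cdot-d_i)$ subject to the first $n$ equations. By Lemma 3.2, $u_{i,n}\to u_i\in\Sigma$. For each $z\in\Sigma$ we have $\|u_i-d_i\|\le R(z-d_i)$, so the $u_i$ are dense in $\Sigma$.

Give $E^{**}/E$ a Euclidean norm, and let $q$ be the quotient map. For $c\in\ell_2$ put

$$z(c)=u_0+\sum_{i\ge1}c_i2^{-i}\frac{u_i-u_0}{1+\|u_i-u_0\|}\in\Sigma .$$

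Since the quotient is finite-dimensional, finitely many of the vectors $q(u_i-u_0)$ span $q(\Sigma-u_0)$. As $\Sigma$ meets $E$, the closed affine set $M=\{c:qz(c)=0\}$ is nonempty. Its finitely supported elements are dense in it, because a truncation can be corrected in those finitely many coordinates. Let $c^\dagger$ be the element of $M$ of least norm.

Let $c^m$ minimize $\|c\|_2^2+m\|qz(c)\|^2$ among vectors supported on $\{1,\dots,m\}$. The upper limit of the minimal values is at most $\|c^\dagger\|_2^2$. So every weak cluster point of $\{c^m\}$ lies in $M$ and equals $c^\dagger$, and the convergence is in norm. Hence $z(c^m)\to z(c^\dagger)\in\Sigma\cap E$.

The point $z(c^m)$ is a continuous function $\Phi_m(u_0,\dots,u_m)$ of its arguments. Let $P:E^{**}\to E$ be a bounded projection. Then

$$\lim_{m\to\infty}\lim_{n\to\infty}P\Phi_m(u_{0,n},\dots,u_{m,n})$$

is the required tower.

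(4) Let $\{d_j\}_{j\ge0}$ be dense in $E$. Enumerate the pairs $(s,m)$, with $s\in\mathcal N$ and $m\ge0$, so that $(s,m)$ precedes $(s,m+1)$. At the turn of $(s,m)$, make the following choices.

- If $m=0$, choose $y_s\in E^{**}$ with $\|y_s\|\le2^{-|s|}$, outside the span of $E$ and the earlier $y$'s, and annihilated by all earlier $\varphi$'s and $h$'s. This is possible because $\dim E^{**}/E=\infty$. Then choose $\varphi_s\in E^{***}$ that equals one at $y_s$ and vanishes on $E$ and on the earlier $y$'s.
- By Helly's theorem, choose $h_{s,m}\in E^*$ with $\|h_{s,m}\|\le2\|\varphi_s\|$ that agrees with $\varphi_s$ on $d_0,\dots,d_m$ and on all $y$'s and $x$'s chosen so far.
- By Helly's theorem, choose $x_{s,m}\in E$ with $\|x_{s,m}\|\le2\|y_s\|$ that agrees with $y_s$ on all $h$'s chosen so far.

These choices give $\langle y_t,h_{s,m}\rangle=\delta_{st}$, and therefore

$$\langle h_{s,m},x_{t,n}\rangle=\begin{cases}1,&s=t\text{ and }m\le n,\\0,&\text{otherwise.}\end{cases} \tag{4.2}$$

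Moreover, for each $s$, the functionals $h_{s,m}$ tend to zero pointwise on $E$ as $m\to\infty$.

To a tree $S$, associate the following system, listed in a fixed order:

$$\langle h_{\emptyset,0},x\rangle=1,\qquad \langle h_{s,m}-h_{s,m+1}-h_{sm,0},x\rangle=0,\qquad \mathbf 1_{\{s\notin S\}}\langle h_{s,0},x\rangle=0 .$$

Suppose that $S$ has an infinite branch, with $s_0=\emptyset$ and $s_{k+1}=s_km_k$. By (4.2), the absolutely convergent series $\sum_kx_{s_k,m_k}$ is a solution.

Conversely, every solution satisfies $\langle h_{s,0},x\rangle=\sum_m\langle h_{sm,0},x\rangle$, by telescoping. Starting from the root and following nonzero values gives an infinite branch of $S$.

So the system is consistent exactly when $S\in\mathrm{IF}$. Each equation depends on at most one coordinate of $S$, and the set of pairs $(S,x)$ with $x$ a solution is closed. Lemmas 2.4 and 2.5 now exclude every tower. ∎

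## 5 Examples

**Example 5.1** (One additional measurement) Let $E_1=\ell_1$ and $Y=c_0$. The function $R(x)=\|x\|_1+\|x\|_2^2$ is a $Y$-regularizer, because coordinatewise convergence together with convergence of the $\ell_1$ norms implies strong convergence. Hence Algorithm 3.3 solves (1.3) whenever $Ae_n\rightharpoonup0$, where $\{e_n\}$ is the unit vector basis. This applies to $A_1x=(2^{-k}x_k)_k\in\ell_2$.

Now measure the total mass as well:

$$A_2x=\Big(\sum_kx_k,\ A_1x\Big)\in\mathbb R\oplus_2\ell_2 .$$

Then $A_2e_n\to(1,0)\notin A_2(\ell_1)$. By Theorem 3.8, no tower solves (1.3) for $A_2$.

**Example 5.2** (Classical spaces) Separable dual spaces have the Radon–Nikodým property, while $c_0$, $C[0,1]$ and $L_1[0,1]$ do not [11]. The spaces $L_\infty[0,1]$ and $BV[0,1]$ are not separable. By Corollary 3.11(2), condition (c) of Theorem 3.8 fails for every injective operator on any of these five spaces.

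**Example 5.3** (Image deblurring) Let $k$ be a periodized Gaussian on the torus $\mathbb T^2$, and let $Ax=k*x$, with values in $L_2(\mathbb T^2)$. On $L_r(\mathbb T^2)$ with $1<r<\infty$, Corollary 3.11(3) gives a strongly convergent algorithm for (1.1) for every closed convex $C$.

On $L_1(\mathbb T^2)$, let $C$ be the set of probability densities. An approximate identity $z_n\in C$ satisfies $Az_n\to k$. But $Ax=k$ would force every Fourier coefficient of $x$ to equal one, contrary to the Riemann–Lebesgue lemma. By Theorem 3.7, no tower solves all consistent instances of (1.1), even for compact $Q$.

## 6 Conclusion

For separable, uniformly convex and uniformly smooth target spaces, condition (1.4) decides whether problem (1.3) can be solved for all mappings of type (P). When it holds, one strongly convergent iteration suffices. When it fails, no countable tower of weak limits does. Among separable, smooth and locally uniformly convex spaces, the problem of [24] is solvable exactly in the reflexive ones.

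The negative results concern deterministic methods that must return a solution of every consistent instance. They do not exclude small residuals, weak* convergence, or convergence under additional assumptions on the instance. For a fixed operator together with a general constraint set $C$, Theorem 3.4 gives sufficient conditions and Theorem 3.7 gives necessary ones; we do not claim that they coincide.

## References

1. Aoyama, K., Kohsaka, F.: Existence of fixed points of firmly nonexpansive-like mappings in Banach spaces. Fixed Point Theory Appl. **2010**, 512751 (2010)
2. Aoyama, K., Kohsaka, F., Takahashi, W.: Three generalizations of firmly nonexpansive mappings: their relations and continuity properties. J. Nonlinear Convex Anal. **10**, 131–147 (2009)
3. Bartle, R.G., Graves, L.M.: Mappings between function spaces. Trans. Amer. Math. Soc. **72**, 400–413 (1952)
4. Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
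5. Bourgain, J., Rosenthal, H.P.: Applications of the theory of semi-embeddings to Banach space theory. J. Funct. Anal. **52**, 149–188 (1983)
6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
7. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
8. Davis, W.J., Johnson, W.B.: A renorming of nonreflexive Banach spaces. Proc. Amer. Math. Soc. **37**, 486–488 (1973)
9. Davis, W.J., Johnson, W.B.: Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces. Israel J. Math. **14**, 353–367 (1973)
10. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
11. Diestel, J., Uhl, J.J.: Vector Measures. American Mathematical Society, Providence (1977)
12. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
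13. Erdős, P., Straus, E.G.: On linear independence of sequences in a Banach space. Pacific J. Math. **3**, 689–694 (1953)
14. Hansen, A.C.: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J. Amer. Math. Soc. **24**, 81–124 (2011)
15. Kaufman, R.: Topics on analytic sets. Fund. Math. **139**, 215–229 (1991)
16. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
17. Megginson, R.E.: An Introduction to Banach Space Theory. Springer, New York (1998)
18. Nakajo, K.: On strong convergence for the split common null point problem in two Banach spaces. J. Convex Anal. **32**, 1023–1044 (2025)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
20. Ostrovskii, M.I.: Weak* sequential closures in Banach space theory and their applications. In: General Topology in Banach Spaces, pp. 21–34. Nova Science, New York (2001)
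21. Saint-Raymond, J.: Espaces à modèle séparable. Ann. Inst. Fourier **26**(3), 211–256 (1976)
22. Schöpfer, F., Schuster, T., Louis, A.K.: An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Probl. **24**, 055008 (2008)
23. Schuster, T., Kaltenbacher, B., Hofmann, B., Kazimierski, K.S.: Regularization Methods in Banach Spaces. De Gruyter, Berlin (2012)
24. Taiwo, A., Jolaoso, L.O., Mewomo, O.T.: Inertial-type algorithm for solving split common fixed point problems in Banach spaces. J. Sci. Comput. **86**, 12 (2021)
25. Takahashi, W.: The split common fixed point problem and the shrinking projection method in Banach spaces. J. Convex Anal. **24**, 1015–1028 (2017)
26. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
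27. Vinokurov, V.A., Petunin, Yu.I., Plichko, A.N.: Measurability and regularizability of mappings inverse to continuous linear operators. Math. Notes **26**, 781–785 (1979)
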